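\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\operatorname{vol}}

\title{Influence Maximization with Packed Sketches:\\ Faster Orderings with Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $\ell$ propagation instances on $n$ nodes, we want to order the nodes so that every prefix has nearly maximum influence for its size. The SKIM algorithm of Cohen, Delling, Pajor and Werneck is stated to achieve ratio $1-1/e-\epsilon$ in time $O(M+m\epsilon^{-2}\log^2 n)$. Here $M$ is the input size and $m$ is the sum over nodes of the largest in-degree in any instance. We take $m\ge n$.

We achieve this guarantee on the word RAM in expected time $O(M+m\epsilon^{-2}\log n\cdot\min\{\lambda^2,\log n\})$, where $\lambda=\log(\epsilon^{-1}\log(n\ell))$. For inverse polylogarithmic $\epsilon$, this replaces a factor $\log n$ by $(\log\log n)^2$. If the number of seeds is given, both logarithms can be replaced, and the time is $O(M\lambda+m\epsilon^{-2}\lambda^3)$. We also remove the loss $\epsilon$: ratio $1-1/e$ for every prefix is attainable in time $O(M+m(n\ell)^{2/3}\log^{1/3}(n\ell))$.
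\end{abstract}

\section{Introduction}

Influence maximization asks for a small set of seeds from which a contagion spreads as widely as possible. In the simulation-based formulation of Kempe, Kleinberg and Tardos~\cite{KKT}, the input is a list of $\ell$ directed graphs on the same $n$ nodes. These \emph{instances} may be observed traces or draws from any diffusion model. The influence of a seed set is the average number of nodes it reaches. The greedy algorithm produces an ordering whose first $s$ nodes have ratio $1-(1-1/s)^s\ge1-1/e$, for all $s$ at once~\cite{NWF}. No better constant is possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$~\cite{Feige}. Exact greedy is slow, since it needs the sizes of all reachability sets.

Cohen, Delling, Pajor and Werneck~\cite{SKIM} run greedy on reachability sketches~\cite{Cohen}. Theorem~4.1 of their paper states that the resulting algorithm, SKIM, has ratio $1-1/e-\epsilon$ for every prefix and runs in time
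\[
O(M+m\epsilon^{-2}\log^2n),\qquad M=n\ell+\sum_i|E^{(i)}|,\quad m=\sum_v\max_i\mathrm{InDeg}^{(i)}(v).
\]
To our knowledge, no smaller bound has been given since. Spaeh, Haris, Ene and Nguyen~\cite{SHEN} point out that reusing sketches across iterations creates correlations that the analysis of SKIM does not account for. They rebuild the sketches in each round of a low-adaptivity algorithm and obtain time $\tilde O(M\epsilon^{-4})$ for a given number of seeds.

Another line of work treats the Independent Cascade model and a given budget $s$. The bounds for reverse sampling~\cite{BBCL,TIM} contain a factor $s$, which Seddighin~\cite{Sed} and Zhang~\cite{Zhang} recently removed. This model includes the case of a single instance, where Zhang's bound is $O((m+n)\epsilon^{-3}\log(en/s))$ for constant failure probability.

\paragraph{Contributions.}
We prove three bounds for arbitrary instances. In this summary we assume $m\ge n$, and $\lambda$ is as in the abstract.
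\begin{itemize}
\item Ratio $1-1/e-\epsilon$ for all prefixes takes expected time $O(M+m\epsilon^{-2}\log n\cdot\min\{\lambda^2,\log n\})$ (Theorem~\ref{thm:main}). This is never more than the bound stated for SKIM. Its second term is asymptotically smaller whenever $\lambda=o(\sqrt{\log n})$.
\item Ratio $1-1/e$, with no loss, for all prefixes takes expected time $O(M+m(n\ell)^{2/3}\log^{1/3}(n\ell))$ (Theorem~\ref{thm:exact}). On one sparse graph this is $\tilde O(n^{5/3})$, against $O(n^2)$ for exact greedy.
\item Ratio $1-1/e-\epsilon$ for any given budget takes expected time $O(M\lambda+m\epsilon^{-2}\lambda^3)$ (Theorem~\ref{thm:budget}). For fixed $\epsilon$ this is within a factor $O((\log\log M)^3)$ of linear.
\end{itemize}
The first two hold with high probability, and the third with probability $1-1/\log(n\ell)$. Our proofs do not use the analysis of SKIM, and they account for the correlations raised in~\cite{SHEN}.

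One logarithm in the bound for SKIM counts the scales of the marginal gain. The other is the sample size needed for confident estimates. We keep the large sample but avoid searching from it. Section~\ref{sec:sketch} stores it in \emph{packed sketches}, which hold many short fingerprints per word and can be decoded one node at a time. All scales must share one pass over the input, so we first predict what each scale leaves uncovered. Decoding is too slow to use on every node. The algorithm of Section~\ref{sec:alg} therefore screens the nodes with a much smaller explicit sample. It also bypasses the screen at random, which limits how far the seeds can adapt to that sample.

Several ingredients come from earlier work. Reverse searches with an inverted index on a residual problem are from SKIM, and decreasing thresholds are from Badanidiyuru and Vondr\'ak~\cite{BV}. Degree-weighted random seeds are used by Zhang~\cite{Zhang}, following the sentinel sets of Guo et al.~\cite{Guo}. Seddighin~\cite{Sed} resamples the residual problem in phases. Shrinking a candidate set by sampling and pruning is due to Kumar et al.~\cite{KMVV}. Packed hash values for set operations appear in Bille, Pagh and Pagh~\cite{BPP}, and packed merging in Albers and Hagerup~\cite{AH}. Our decoding resembles ball inheritance~\cite{CLP}. Controlling adaptivity by counting transcripts is the description-length argument of Dwork et al.~\cite{Dwork}.

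\section{Model}\label{sec:model}

The instances are simple digraphs $G^{(i)}=(V,E^{(i)})$, $i\in[\ell]$. Let $U=V\times[\ell]$ be the set of \emph{pairs}, $N=n\ell$, and $L=\lceil\log_2N\rceil$. Let $R_v$ be the set of pairs $(u,i)$ such that $v$ reaches $u$ in $G^{(i)}$. We write
\[
R(S)=\bigcup_{v\in S}R_v,\qquad f(S)=|R(S)|,\qquad f(T\mid S)=|R(T)\setminus R(S)|.
\]
The influence of $S$ is $f(S)/\ell$, and $\OPT_s=\max_{|T|\le s}f(T)$. The pairs of $R(S)$ are \emph{covered} by $S$, and $f(v\mid S)$ is the \emph{gain} of $v$.

Put $d(v)=1+\max_i\mathrm{InDeg}^{(i)}(v)$ and $D=\sum_vd(v)=m+n$. The \emph{volume} of $X\subseteq U$ is
\[
\vol(X)=\sum_vd(v)\,|X\cap R_v|\ \ge\ |X|.
\]
As seeds are added to a set $S$, pruned forward searches maintain $f(S)$ and an array of the uncovered pairs in total time $O(M)$. A reverse search from a pair lists the nodes that cover it. By storing these lists for all pairs of $X$, we maintain all counts $|X\cap R_v\setminus R(S)|$ in additional time $O(\vol(X))$.

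We use a word RAM with words of $\Theta(\log M)$ bits and access to random words. A \emph{$p$-sample} of a set contains each element independently with probability $p$. It can be drawn from an array in expected time proportional to one plus its size~\cite{BF}. If $X$ is a $p$-sample of a set of size $y$, the Chernoff bound gives
\begin{equation}\label{eq:ch}
\Pr\bigl[\,\bigl||X|/p-y\bigr|>\delta(y+x)\bigr]\le2\exp(-\delta^2px/3)\qquad(0<\delta\le1,\ x\ge0).
\end{equation}
We also use Harris's inequality~\cite{Harris}: under a product measure, conditioning on a decreasing event does not raise the probability of an increasing event.

\emph{With high probability} (w.h.p.) means with probability $1-N^{-c}$, for any constant $c$ fixed in advance. The letter $C$ denotes a large integer depending on $c$. We assume that $N$ exceeds a suitable constant and that $1/N\le\epsilon\le1/2$. For smaller $N$ or $\epsilon$, exact greedy takes time $O(M+DN)$, which is within our bounds. All our routines take polynomial time even when their estimates fail, so events of probability $N^{-c}$ do not affect expected running times.

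\section{Packed Reachability Sketches}\label{sec:sketch}

\subsection{Coarse Seed Sets}

We first compute, in linear time, seed sets that stand in for the residual problem at each scale. They control the maximum gain up to a polylogarithmic factor and the weighted average gain up to a constant.

\begin{lemma}\label{lem:coarse}
Let $\rho=L^3$. There is $B=\Theta(L^6)$ such that in expected time $O(M)$ we can compute sets $Z_0\supseteq Z_1\supseteq\cdots$, empty for $j\ge L$, that w.h.p.\ satisfy the following for all $j$:
\begin{enumerate}
\item[(a)] $f(v\mid Z_j)\le\rho2^j$ for every $v$;
\item[(b)] $\vol(U\setminus R(Z_j))\le4D2^j$;
\item[(c)] $|Z_j|\le f(Z_j)/2^j+B$.
\end{enumerate}
We also obtain the values $f(Z_j)$ and the index $j$ at which each pair becomes covered.
\end{lemma}

\begin{proof}
The claims are trivial for $j\ge L$. For $j=L-1,\dots,0$, put $\theta=2^j$, $b=C\rho L$, $Z=Z_{j+1}$ and $W=V$. Repeat the following steps until $W$ is empty, at most $2L+1$ times, and then set $Z_j=Z$.
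\begin{enumerate}
\item Add to $Z$ batches of $b$ nodes, drawn independently from $W$ with probability proportional to $d$. Stop after the first batch that increases $f(Z)$ by less than $b\theta$.
\item Draw a $\frac{CL}{\rho\theta}$-sample $X$ of $U\setminus R(Z)$. Keep in $W$ only the nodes with $|X\cap R_v|>CL/2$.
\end{enumerate}
By induction, all gains are at most $2\rho\theta$. We claim that w.h.p.\ the $d$-weighted average gain in $W$ is at most $4\theta$ after step~1. Fix a batch. Give each draw the value of its gain divided by $2\rho\theta$, or the value $1$ if the average is already at most $4\theta$. These values lie in $[0,1]$ and have conditional mean at least $2/\rho$. If the batch gains less than $b\theta$ and leaves the average above $4\theta$, their sum is below $b/(2\rho)$. The Chernoff bound for adapted variables makes this probability at most $e^{-CL/2}$. There are polynomially many batches, so the claim follows. The case $W=V$ gives (b).

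In step~2, w.h.p.\ every node of $W$ with gain above $\rho\theta$ is kept, and every node with gain at most $\rho\theta/4$ is dropped. By Markov's inequality, the weight of $W$ shrinks by a factor of at least $\rho/16\ge2$. Since $D\le n^2$, the set $W$ becomes empty, which gives (a). The last batches of the executions of step~1 contain at most $B=L(2L+1)b$ nodes in all. Every other batch used for $Z_j$ gains at least $2^j$ per node. This gives (c).

There are at most $N+B=O(N)$ draws. To draw from $W$, use an array with $d(v)$ copies of each $v\in W$. The array for $V$ is built once. Every later $W$ consists of nodes visited in step~2, so its array costs $O(\vol(X))$. By (b), the expectation of $\vol(X)$ is $O(D/L^2)$, and there are $O(L^2)$ iterations in all.
\end{proof}

\subsection{Building and Decoding the Sketches}

\begin{lemma}\label{lem:index}
Let $K\ge2$ be a power of two with $K^5\le N^{1/8}$. Let $P^*\subseteq U$ satisfy $|P^*\cap R_v|\le K$ for all $v$, and let $h:P^*\to[K^5]$ assign \emph{fingerprints}. In time
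\[
O\bigl(M+\vol(P^*)\log^2K/L\bigr)
\]
we can build a structure that \emph{decodes} any node $v$ in time $O(K^3)$. Decoding returns a subset of $P^*\cap R_v$ that includes every pair whose fingerprint is unique in $P^*\cap R_v$. If $d(v)$ also exceeds every out-degree of $v$, for all $v$, then $\log^2K$ can be replaced by $\log K$.
\end{lemma}

\begin{proof}
Store a set of fingerprints as a packed increasing list, and let $\beta=\lfloor L/(20\log_2K)\rfloor$. The union of two lists of total length $y$ takes time $O(1+y/\beta)$, as follows. Read the next $\beta$ entries of each list, or its remainder if shorter. One table lookup outputs the entries up to the smaller of the two last entries, without duplicates, and tells us how far to advance. Each step exhausts one of the two windows. When a list ends, copy the rest of the other. The table is built in time $\sqrt N\,L^{O(1)}=O(N)$.

A \emph{cell} holds a list. It is either a leaf, holding one pair of $P^*$ and its fingerprint, or the union of two child cells. When a union is no longer than one of its operands, we reuse that operand instead of creating a cell. Thus lengths strictly decrease from a cell to its children.

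In each instance, process the strongly connected components in reverse topological order. The operands of a component are the leaves of its own pairs in $P^*$ and, for each edge leaving it, the cell at the head of that edge, if there is one. Unite them along a balanced binary tree. By induction, the resulting list $F$ holds exactly the fingerprints of the pairs of $P^*$ reachable from the component. Moreover, every leaf below its cell is such a pair.

Suppose there are $r$ operands of total length $y\ge r$. At height $i$ in the tree, the lists have total length at most $\min\{y,2r|F|/2^i\}$. Since $|F|\le K$, the component costs
\[
O\bigl(r+\min\{y\log K,\ r|F|\}/\beta\bigr).
\]
The values $r$ sum to $O(M)$. Charging each edge to its head shows that the values $y$ sum to at most $\vol(P^*)$. Under the additional hypothesis, charging each edge to its tail gives the same bound for the values $r|F|$.

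Each node $v$ stores pointers to its cells in the instances where it has one. These cells hold at most $K$ fingerprints altogether. To decode $v$, follow each fingerprint down to a leaf, always moving to a child that contains it. A descent has at most $K$ steps, each taking time $O(K)$. A unique fingerprint must lead to its own pair.
\end{proof}

\section{Influence Maximization with Packed Sketches}\label{sec:alg}

The algorithm has an accuracy parameter $\delta$, at most a small constant, with $1/\delta$ an integer. Put $k=C\delta^{-2}L$. Let $K$ be the least power of two that is at least $2^{11}\rho k(L+1)$, and put
\[
Q=K^3,\qquad k_0=C\delta^{-2}\log_2Q.
\]
We grow a seed set $S$ in phases $j=L,\dots,0$. Phase $j$ has \emph{scale} $\tau=2^j$ and sampling rate $p=\min\{1,k/\tau\}$. It is \emph{late} if $f(Z_{j+10})\ge B2^{j+10}$, and \emph{early} otherwise. All early phases precede all late ones. A phase is \emph{packed} if it is late, $\tau>k_0$, and $K^5\le N^{1/8}$. Otherwise it is \emph{plain}.

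A phase begins by adding some \emph{forced} seeds, and $S_0$ denotes the seed set just afterwards. The phase has a \emph{base} $Z\subseteq S_0$ and a \emph{large sample} $P$, which is a $p$-sample of $U\setminus R(Z)$. In a plain phase, $Z=S_0$ and $P$ is drawn afresh. In a packed phase, $Z=Z_{j+10}$ and $P$ is drawn in advance. A packed phase also draws a fresh \emph{small sample} $Y$, a $p'$-sample of $P$ with $pp'=k_0/\tau$. The two samples give the estimates
\[
\tilde f(T\mid S)=\frac{|P\cap R(T)\setminus R(S)|}{p},\qquad
\hat f(T\mid S)=\frac{|Y\cap R(T)\setminus R(S)|}{pp'}.
\]
Plain phases maintain all values $\tilde f(v\mid S)$ by reverse searches. Packed phases maintain only the values $\hat f(v\mid S)$.

\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute the sets $Z_j$. Draw the large samples of all packed phases, and let $P^*$ be their union. Apply Lemma~\ref{lem:index} with independent uniform fingerprints. Set $S=\emptyset$.
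\item For $j=L,\dots,0$:
\begin{enumerate}
\item \emph{Forced seeds.} If the phase is late, add $Z_{j+10}$. If it is early, add $\lfloor\delta f(S)/\tau\rfloor$ nodes drawn independently from $V$ with probability proportional to $d$.
\item \emph{Passes.} For each threshold $t=(2-\delta)\tau,(2-2\delta)\tau,\dots,\tau$, test every node $v$ in turn. If the test \emph{selects} $v$, add it to $S$ at once.
\end{enumerate}
\item Output the seeds in order of first addition, followed by the other nodes.
\end{enumerate}

\emph{Plain test.} Select $v$ if $\tilde f(v\mid S)\ge t$.

\emph{Packed test.} Say that $v$ \emph{passes the screen} if $\hat f(v\mid S)\ge t+3\delta\tau$. Say that the test is \emph{eligible} if decoding $v$ would return at least $pt$ uncovered pairs of $P$.
\begin{itemize}
\item While fewer than $n/Q$ nodes have been selected in this phase, the test is \emph{checked}. Toss a coin with heads probability $1/Q$. If it shows heads or $v$ passes the screen, decode $v$, and select it if the test is eligible.
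\item Afterwards the test is \emph{unchecked}. Select $v$ if it passes the screen.
\end{itemize}
\end{quote}

By Lemma~\ref{lem:coarse}(a), each large sample in step~1 has at most $2^{10}\rho k$ pairs of $R_v$ in expectation. So $|P^*\cap R_v|\le K$ for all $v$ w.h.p. Phase $0$ is plain and has $p=1$, so it ends with all pairs covered.

\begin{theorem}\label{thm:main}
Let $\lambda=\log_2(L/\epsilon)$. In expected time
\[
O\bigl(M+(m+n)\,\epsilon^{-2}L\,\min\{\lambda^2,L\}\bigr)
\]
one can compute a permutation $\sigma_1,\dots,\sigma_n$ of $V$ such that, w.h.p., for all $s\in[n]$,
\[
f(\{\sigma_1,\dots,\sigma_s\})\ge\bigl(1-(1-1/s)^s-\epsilon\bigr)\OPT_s .
\]
The same guarantee can be obtained in expected time $O\bigl(M+(n+|\bigcup_iE^{(i)}|)\,\epsilon^{-2}L\lambda\bigr)$.
\end{theorem}

For the ratio $1-1/e-\epsilon$, we may write $\log n$ in place of $L$. Indeed, $1-(1-1/s)^s\ge1-1/e+\Omega(1/n)$, so we may assume $\epsilon=\Omega(1/n)$. Then either $\ell>n^5$ and the whole bound is $O(M)$, or $L=O(\log n)$.

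\subsection{Algorithm Analysis}

\subsubsection{Correctness}

The estimate for a single node can be biased by earlier selections. We therefore prove statements about sets of nodes. Give each selected node a \emph{credit}: its value $\hat f(v\mid S)$ if the test was unchecked, and $\tilde f(v\mid S)$ otherwise. A credit is always at least the current threshold.

\begin{lemma}\label{lem:phase}
Consider a phase. For each seed set $S\supseteq S_0$ reached in it, let $A$ be the total credit of $S\setminus S_0$. Consider the statements
\begin{align}
|f(S)-f(S_0)-A|&=O(\delta)\bigl(f(S)+\tau(|S|+x)\bigr),\label{eq:one}\\
f(T\mid S)&\le t|T|+O(\delta)\bigl(f(S)+\tau(|S|+|T|+x)\bigr),\label{eq:two}
\end{align}
where \eqref{eq:two} refers to the end of each pass and $t$ is its threshold.

In a plain phase they hold w.h.p., with $x=0$ and for all $T$ at once.

In a packed phase, fix an integer $x\ge1$ and a set $T$ independent of the fingerprints, the small sample and the coins. Then both hold outside an event of probability $O(Q^{-x})$ and an event of probability $N^{-c}$. The latter event does not depend on $x$ or $T$.
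\end{lemma}

\begin{proof}
\emph{The large sample.} W.h.p., for all $S'\supseteq Z$ and all $T'$,
\begin{equation}\label{eq:large}
|\tilde f(T'\mid S')-f(T'\mid S')|\le\delta\bigl(f(T'\mid S')+\tau(|S'|+|T'|)\bigr).
\end{equation}
This is trivial if $p=1$. Otherwise there are at most $(2n)^y$ choices with $|S'|+|T'|=y$, and by \eqref{eq:ch} each fails with probability at most $2e^{-CLy/3}$.

In a plain phase the credits sum to $\tilde f(S\mid S_0)$. At the end of a pass, $\tilde f(v\mid S)<t$ for every $v$, so $\tilde f(T\mid S)\le t|T|$. Both statements follow from \eqref{eq:large}.

Now consider a packed phase, and put
\[
\eta=\delta\bigl(f(S)+f(T\mid S)+\tau(|S|+|T|+x)\bigr).
\]
By \eqref{eq:large}, every value of $\tilde f$ used below is $O(\eta/\delta)$.

\emph{Few seed sets are possible.} Condition on everything except $Y$ and the coins of this phase. Eligibility is determined before a test's coin is tossed. So the coins of the eligible checked tests form an independent sequence, which we extend with fresh coins if necessary. Since $Q\ge CL$, w.h.p.\ the first $Q^2(q+1)$ of them include more than $q$ heads, for every $q\le n$. Each such head causes a selection. Hence, while exactly $q<n/Q$ nodes have been selected, there have been fewer than $Q^2(q+1)$ eligible tests.

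The positions of the $q$ selections among the eligible tests determine $S$, because we can replay the tests without looking at $Y$. This leaves at most $\binom{Q^2(q+1)}{q}\le Q^{3q}$ possibilities. For $q\ge n/Q$ there are only $\binom nq\le(eQ)^q\le Q^{3q}$ possibilities in any case. Thus w.h.p.\ the seed set after $q$ selections lies in a family $\mathcal F_q$ of size at most $Q^{3q}$ that does not depend on $Y$.

\emph{The small sample.} For $S\in\mathcal F_q$ and $T'\subseteq T$, inequality \eqref{eq:ch} gives
\begin{equation}\label{eq:small}
|\hat f(T'\mid S)-\tilde f(T'\mid S)|\le\delta\bigl(\tilde f(T'\mid S)+\tau(q+|T|+x)\bigr)
\end{equation}
except with probability $2Q^{-5(q+|T|+x)}$. The same holds with $(S\mid S_0)$ in place of $(T'\mid S)$. A union bound over $q$, $S$ and $T'$ gives failure probability $O(Q^{-x})$. We apply this both to $T$ and to the empty set.

If there has been no unchecked test, then $A=\tilde f(S\mid S_0)$. Otherwise let $S_1$ be the seed set at the first unchecked test. Then
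\[
A=\tilde f(S_1\mid S_0)+\hat f(S\mid S_0)-\hat f(S_1\mid S_0).
\]
In both cases \eqref{eq:small} and \eqref{eq:large}, with $T=\emptyset$, give \eqref{eq:one}.

\emph{Fingerprint collisions.} Here we use only the randomness of $h$. Let $y=|P\cap R(T)|$. Assign each pair $\xi\in P\cap R(T)$ to a fixed node $o(\xi)\in T$ that covers it. Call $\xi$ \emph{lost} if another pair of $P^*\cap R_{o(\xi)}$ has the same fingerprint. Join each $\xi$ to all other pairs of $P^*\cap R_{o(\xi)}$. The resulting graph has at most $yK$ edges.

Let $u=\lceil\delta y\rceil+x$. If at least $2u$ pairs are lost, then the edges whose ends have equal fingerprints touch at least $2u$ vertices. They therefore contain a forest with $u$ edges. The probability of this is at most
\[
\binom{yK}{u}K^{-5u}\le\Bigl(\frac{e}{\delta K^4}\Bigr)^u\le Q^{-x}.
\]
Since $\tau>k_0$, we have $1/p\le\delta\tau$. Also $y/p=\tilde f(T\mid Z)$. Hence $2u/p=O(\eta)$.

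\emph{The end of a pass.} Let $T'=\{v\in T:\hat f(v\mid S)<t+3\delta\tau\}$. A node of $T\setminus T'$ passed the screen in this pass and was not selected. So its test was checked and ineligible. Thus fewer than $pt$ of the pairs assigned to it are both uncovered and not lost. By \eqref{eq:small},
\[
\tilde f(T\mid S)\le\tilde f(T'\mid S)+t|T\setminus T'|+2u/p\le t|T|+O(\eta).
\]
Apply \eqref{eq:large} and move the term $O(\delta)f(T\mid S)$ to the left. As $t\le2\tau$, this gives \eqref{eq:two}.
\end{proof}

Fix an optimal set for each budget. Call these sets and the sets $Z_j$ the \emph{reference sets}.

\begin{lemma}\label{lem:inv}
W.h.p., in every phase, each seed set $S\supseteq S_0$ reached satisfies the following.
\begin{enumerate}
\item[(P1)] $|f(S)-f(S_0)-A|=O(\delta)f(S)$.
\item[(P2)] At the end of a pass with threshold $t$, we have $f(T\mid S)\le t|T|+O(\delta)(f(S)+\tau|T|)$. This holds for all reference sets $T$, and for all $T$ if the phase is plain.
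\item[(P3)] $\tau|S|\le4f(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:phase}, with $x=L$ in packed phases. These phases are late, so $\tau L\le f(Z_{j+10})\le f(S)$, and the terms involving $x$ can be dropped. It remains to prove (P3), since (P1) and (P2) then follow.

We use induction over the phases. The seeds from previous phases contribute at most $2f(S)$ to $\tau|S|$. In a late phase, Lemma~\ref{lem:coarse}(c) gives
\begin{equation}\label{eq:eff}
2^9\tau|Z_{j+10}|\le f(Z_{j+10}).
\end{equation}
So the forced seeds contribute at most $2^{-9}f(S)$ in a late phase, and at most $\delta f(S)$ in an early one. The selected seeds contribute at most $A$, and $A\le f(S)+O(\delta)(f(S)+\tau|S|)$ by \eqref{eq:one}. Adding these bounds gives (P3) for small $\delta$.
\end{proof}

For each index $j$ above the first phase, imagine an empty phase that ends with $S=\emptyset$ at threshold $2^j$. No gain exceeds $2^j$, so it satisfies (P1)--(P3) with no error terms.

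\subsubsection{Running Time}

\begin{lemma}\label{lem:vol}
In every phase, the base $Z$ satisfies $\mathbb E\vol(U\setminus R(Z))=O(D\tau)$. A plain phase takes expected time $O(D\min\{\tau,k\})$, apart from the time to add seeds.
\end{lemma}

\begin{proof}
For a late phase, the volume bound is Lemma~\ref{lem:coarse}(b). Consider an early phase that starts from $S$, and let $z=\lfloor\delta f(S)/\tau\rfloor$. Let $T$ consist of its $z$ random seeds and one further draw. The previous phase was plain, so (P2) gives
\[
f(T\mid S)=O(\tau(z+1)+\delta f(S))=O(\tau(z+1)).
\]
By submodularity, the expected gains of successive draws do not increase. The last draw therefore has expected gain $O(\tau)$. This expectation equals $\mathbb E\vol(U\setminus R(S_0))/D$.

The reverse searches of a plain phase thus cost $O(pD\tau)=O(D\min\{\tau,k\})$. A pass with the same value of $\lceil pt\rceil$ as the preceding pass selects nothing and can be skipped. This leaves $O(p\tau)$ passes, each of cost $O(n)$.
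\end{proof}

\begin{lemma}\label{lem:fast}
Given the packed sketches, a packed phase takes expected time $O(Dk_0+K^3)$, apart from the time to add seeds.
\end{lemma}

\begin{proof}
The small sample has expected volume $O(Dk_0)$ by Lemma~\ref{lem:vol}, and there are $n/\delta$ tests. Decoding costs $O(Q)$. So it suffices to show that the expected number of decodings is $O(1+n/(\delta Q))$. Heads account for $n/(\delta Q)$ in expectation, and checked selections for at most $1+n/Q$. The remaining decodings come from checked tests that pass the screen but are ineligible.

Fix a test of a node $v$. With probability at most $K^2/K^5=1/Q$, two pairs of $P^*\cap R_v$ have the same fingerprint. Otherwise decoding is exact, and ineligibility means $\tilde f(v\mid S)<t$.

Condition on $S_0$, $P^*$, $P$, $h$ and the coins. Fix a possible list of the earlier tests in this phase that made selections. It determines the current set $S$ and the eligibility of all tests so far. Condition also on $Y\cap R(S)$. We claim that the occurrence of this list is a decreasing event in $Y\setminus R(S)$. The screen outcome at a test that selected a node depends only on $Y\cap R(S)$. An ineligible test imposes no condition. An eligible test that made no selection requires that the screen was failed, which is a decreasing condition. This proves the claim.

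Passing the current screen is an increasing event in $Y\setminus R(S)$. If $\tilde f(v\mid S)<t\le2\tau$, then by \eqref{eq:ch} its probability without conditioning on the list is at most $2e^{-\delta^2k_0/3}\le2/Q$. By Harris's inequality, the same bound holds given the list. So each test causes such a decoding with probability at most $3/Q$.
\end{proof}

We now add up the costs for $\delta=\Theta(\epsilon)$, so that $\log K=\Theta(\lambda)$.

\emph{Linear terms.} Computing the sets $Z_j$ and adding all seeds takes time $O(M)$. Here we use that the phase of scale $\tau$ draws at most $N/\tau$ random seeds. The sampling rates below $1$ form geometric sequences, and samples of rate $1$ can be left implicit. So the samples of the packed phases are drawn in expected time $O(N)$. One word per pair records the large samples that contain it.

\emph{Early phases.} In an early phase, Lemma~\ref{lem:coarse}(a) gives $\OPT_1\le(B+\rho)2^{10}\tau$. So only $O(\log L)$ early phases have $\tau<\OPT_1$, and each costs $O(Dk)$. An early phase with $\tau\ge\OPT_1$ costs $O(Dk\,\OPT_1/\tau+n/\delta)$. The early phases therefore cost $O(Dk\log L)$ in all.

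\emph{Late phases.} Suppose $K^5\le N^{1/8}$. By Lemma~\ref{lem:vol}, $\mathbb E\vol(P^*)=O(DkL)$, so the packed sketches cost $O(M+Dk\lambda^2)$. The late plain phases have $\tau\le k_0$. All late phases together thus cost $O(L(Dk_0+K^3))=O(M+Dk\lambda)$.

The total is $O(M+D\epsilon^{-2}L\lambda^2)$. We may instead make every phase plain, at cost $O(M+D\epsilon^{-2}L^2)$. This option also covers the case $K^5>N^{1/8}$, in which $\lambda=\Omega(L)$. This proves the first time bound of Theorem~\ref{thm:main}.

For the second bound, redefine $d(v)$ as one plus the largest in-degree or out-degree of $v$ in any instance. Then $D\le n+2|\bigcup_iE^{(i)}|$, and Lemma~\ref{lem:index} saves one factor $\lambda$. Nothing else changes.

\subsubsection{Approximation Ratio}

The sets $Z_j$ may take up a constant fraction of a prefix. The next proof shows that this costs nothing. When they are large, the earlier seeds must have gained enough to pay for them.

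\begin{lemma}\label{lem:ratio}
Assume (P1)--(P3), and let $S_{[i]}$ denote the first $i$ seeds. Suppose the $s$-th seed is added in phase $j$, and phases $j,\dots,j+7$ have accuracy parameter at most $\delta$. Then
\[
f(S_{[s]})\ge\bigl(1-(1-1/s)^s-O(\delta)\bigr)\OPT_s.
\]
\end{lemma}

\begin{proof}
Write $\OPT=\OPT_s$, $\mu=\OPT/s$ and $\tau=2^j$. Let $T$ be the optimal reference set for $s$. If $f(S_{[s-1]})\ge\frac34\OPT$, then $s\ge2$ and we are done. Otherwise (P2) at the end of phase $j+1$ gives $\OPT/4\le2\tau s+O(\delta)(\OPT+\tau s)$. Hence $\mu\le9\tau$.

\emph{Paying for the forced seeds.} Let $S'$ be the seed set at the end of phase $j+7$. By (P3), $\tau|S'|\le f(S')/32$. Put $z=|Z_{j+10}|$ if phase $j$ is late, and $z=0$ otherwise. In the late case, \eqref{eq:eff} and (P2) for $Z_{j+10}$ at the end of phase $j+7$ give
\[
2^9\tau z\le f(Z_{j+10})\le2f(S')+2^8\tau z.
\]
So $\tau z\le f(S')/128$ in both cases. With $y=|S'|+z$, we obtain $\mu y\le f(S')$. By Bernoulli's inequality,
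\begin{equation}\label{eq:head}
\OPT-f(S')\le(1-y/s)\OPT\le(1-1/s)^y\,\OPT.
\end{equation}
Phases $j+6,\dots,j$ add at most $2\delta\,\OPT/\tau\le18\delta s$ random seeds. Hence the number $q$ of selected seeds in $S_{[s]}\setminus S'$ satisfies $q+y\ge s-18\delta s$.

\emph{The greedy recurrence.} Give each forced seed its true gain as credit. For $|S'|\le i\le s$, let $A_i$ be $f(S')$ plus the total credit of $S_{[i]}\setminus S'$. At most seven phases are involved, so (P1) gives $|A_i-f(S_{[i]})|=O(\delta)\OPT$.

Suppose seed $i$ is selected at threshold $t$. The preceding pass has threshold at most $(1+\delta)t$ and scale at most $2t$. Applying (P2) to $T$ at the end of that pass gives
\[
\OPT\le f(S_{[i-1]})+(1+O(\delta))ts+O(\delta)\OPT.
\]
Therefore $ts\ge\Lambda-A_{i-1}$, where $\Lambda=(1-O(\delta))\OPT$ is at most $\OPT$ and does not depend on $i$. Since credits are at least the threshold, each selected seed multiplies $\max\{0,\Lambda-A_i\}$ by at most $1-1/s$. Forced seeds do not increase this quantity. With \eqref{eq:head}, we conclude that
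\[
\Lambda-A_s\le(1-1/s)^{q+y}\,\OPT\le\bigl((1-1/s)^s+18\delta\bigr)\OPT.\qedhere
\]
\end{proof}

A prefix that extends beyond the seeds of phase $0$ covers every pair. Taking $\delta$ to be a sufficiently small constant multiple of $\epsilon$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Extensions}

\subsubsection{Removing the Loss $\epsilon$}

A phase of large scale affects only short prefixes, where the greedy ratio exceeds $1-1/e$ by a useful margin. A phase of small scale is cheap to run exactly. This suggests varying the accuracy with the scale.

\begin{theorem}\label{thm:exact}
In expected time $O(M+(m+n)N^{2/3}L^{1/3})$ one can compute a permutation of $V$ such that, w.h.p., for all $s$, its first $s$ nodes cover at least $(1-1/e)\OPT_s$ pairs.
\end{theorem}

\begin{proof}
Treat every phase as early and plain. Give phase $j$ the accuracy $\delta_j=\delta_*2^{j-L}$, where $\delta_*$ is a small constant power of two. No forced seeds are added, since $\delta_jf(S)/2^j<1$. Lemmas~\ref{lem:phase}--\ref{lem:vol} apply to each phase with its own accuracy; the proof of Lemma~\ref{lem:vol} needs only $\delta_{j+1}=O(\delta_j)$. The expected time is
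\[
O\Bigl(M+D\sum_j\min\{2^j,\,4^{L-j}L\}\Bigr)=O(M+DN^{2/3}L^{1/3}).
\]
If seed $s$ is added in phase $j$, then $2^js\le4N$ by (P3). So the error in Lemma~\ref{lem:ratio} is $O(\delta_j)=O(\delta_*/s)$. On the other hand,
\[
(1-1/s)^s\le e^{-1-1/(2s)}\le\frac1e-\frac1{3es}.
\]
This margin absorbs the error when $\delta_*$ is small enough.
\end{proof}

\subsubsection{A Given Number of Seeds}

For one budget, only $O(\lambda)$ scales matter. We can then afford new packed sketches in each phase.

\begin{theorem}\label{thm:budget}
Given any $s\in[n]$, in expected time $O(M\lambda+(m+n)\epsilon^{-2}\lambda^3)$ one can compute a set $S$ of at most $s$ nodes such that $f(S)\ge(1-1/e-\epsilon)\OPT_s$ with probability at least $1-1/L$.
\end{theorem}

\begin{proof}
Let $\mu=\OPT_s/s\ge1$, and take $\delta$ to be a small constant multiple of $\epsilon$.

\emph{Locating the scales.} Compute the sets $Z_j$ and $\nu=\min_j(f(Z_j)/s+\rho2^j)$. By Lemma~\ref{lem:coarse}(a), $\nu\ge\mu$. Subadditivity gives $f(Z_j)\le\mu(|Z_j|+s)$. Together with Lemma~\ref{lem:coarse}(c), this yields
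\[
f(Z_j)\le2\mu(B+s)\qquad\text{whenever }2^j\ge2\mu.
\]
The least such $j$ shows that $\nu\le8B\mu$.

If $B\le\delta s$, let $Z^\circ=Z_j$ for the least $j$ with $2^j\ge4B\nu/\delta$. Otherwise let $Z^\circ=\emptyset$. In both cases $|Z^\circ|\le2\delta s$, and every gain with respect to $Z^\circ$ is at most $\Delta=8\rho B\nu/\delta$. We now work with the residual function $f^\circ=f(\,\cdot\mid Z^\circ)$ on the pairs outside $R(Z^\circ)$, and with budget $s^\circ=s-|Z^\circ|$. Let $T$ be optimal for this problem.

\emph{The phases.} Start at the least scale that is at least $\Delta$. End at the first scale $\tau_{\min}$ that is at most $\max\{1,\delta\nu/(8B)\}$. There are $O(\lambda)$ phases. Treat all of them as early, with base $S_0$ and a fresh large sample $P$. Return $Z^\circ$ together with the first $s^\circ$ seeds, or with all seeds if there are fewer.

Redefine $K$ as the least power of two that is at least $2k\Delta/\tau_{\min}$, and define $Q$ and $k_0$ from it as before. Then $\log K=\Theta(\lambda)$, and w.h.p.\ $|P\cap R_v|\le K$ for all $v$. A phase with $\tau>k_0$ uses packed tests, on its own sketches for $P^*=P$, provided $K^5\le N^{1/8}$. The other phases are plain.

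\emph{Quality.} Apply Lemma~\ref{lem:phase} to $f^\circ$ and $T$ with $x=1$. The term $\tau x$ is absorbed by $\tau|T|$ in \eqref{eq:two}. It is absorbed by $\tau|S|$ in \eqref{eq:one}, which is trivial when $S=\emptyset$. The induction of Lemma~\ref{lem:inv} then gives (P1), (P3), and (P2) for $T$ in all phases. The failure probability is $O(\lambda/Q)+N^{-c}\le1/L$.

If $s^\circ$ seeds are found, Lemma~\ref{lem:ratio} applies. If not, either all pairs are covered, or $\tau_{\min}\le\delta\mu$ and (P2) gives $f^\circ(T\mid S)=O(\delta)\OPT_s$. In each case the seeds have residual value at least $(1-1/e)f^\circ(T)-O(\delta)\OPT_s$. By submodularity, $f^\circ(T)\ge(s^\circ/s)(\OPT_s-f(Z^\circ))$. So the output has ratio $1-1/e-O(\delta)$.

\emph{Time.} We must recheck the volume bound of Lemma~\ref{lem:vol}, since an early phase may now follow a packed one. Imagine that the sequence of random nodes for this phase is drawn in advance. For each $y\ge1$, apply Lemma~\ref{lem:phase} in the previous phase to the set $T_y$ of the first $y$ draws, with $x=y$. The probabilities $O(Q^{-y})$ sum to $O(1/Q)$. So, except with probability $O(\lambda/Q)$,
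\[
f^\circ(T_y\mid S)=O(\tau y+\delta f^\circ(S))\qquad\text{for all }y.
\]
In the exceptional case we still have $f^\circ(T_y\mid S)\le y\Delta\le yK\tau$, and $\lambda K/Q=O(1)$. Thus the expectation of $f^\circ(T_{z+1}\mid S)/(z+1)$ is $O(\tau)$, which is what the proof of Lemma~\ref{lem:vol} requires.

A packed phase now costs $O(M+D\delta^{-2}\lambda^2)$ by Lemmas~\ref{lem:index} and~\ref{lem:fast}. A plain phase has $\tau\le k_0$ or $\lambda=\Omega(L)$, so it costs no more. Summing over the $O(\lambda)$ phases proves the theorem.
\end{proof}

Since $f$ can be evaluated exactly in time $O(M)$, taking the best of $r$ runs reduces the failure probability to $L^{-r}$.

\section{Conclusion}

Packed sketches reduce the cost of confident estimates in sketch-based influence maximization from a factor $\log n$ to a factor $\lambda^2$. This gives a faster full ordering and, for fixed $\epsilon$, an algorithm for any given budget that is linear up to $\log\log$ factors. The savings rely on word-level parallelism and on explicitly given instances. The constants are large, and we make no claim about practical speed. It remains open whether a given budget can be handled in linear time, whether a full ordering needs the remaining factor $\log n$, and whether ratio $1-1/e$ is attainable in near-linear time.

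\end{document}
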